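# Geometry Invariance Without Complete Spatial Randomness: The Arithmetic Structure of Ergodic Patterns Not in General Position

Claude

*Autonomous unpublished manuscript*

**Abstract**

Tests of segregation and association based on proximity catch digraphs rely on geometry invariance: under complete spatial randomness, the law of the pattern in a simplex, in barycentric coordinates, does not depend on the shape of the simplex. We ask which other point patterns in $\mathbb R^d$, $d\ge2$, have this property for simplices of equal volume. This is Marklof's problem on point processes invariant under volume preserving affine maps.

We first observe that the local limit of the Farey fractions is geometry invariant, mixing and not Poisson, and that it disproves two conjectures of Frączyk and Machado. It is a central projection of part of a random lattice, and we call such patterns projective model sets.

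The main result is an inverse theorem. Suppose a geometry invariant pattern has finite intensity and is ergodic under translations. Then every minimal affinely dependent set of at most $d+1$ of its points lies in one of countably many projective model sets, coupled invariantly with the pattern. In particular, one collinear triple forces a positive fraction of the points to come from a lattice. The proof uses a cocycle rigidity theorem, for actions with ergodic translations, which includes $d=2$ and needs no integrability. Patterns in general position are not classified.

## 1 Introduction

Random digraphs built from the relative positions of two classes of points were studied by Priebe et al. (2001). Ceyhan et al. (2004) used one such family, the $r$-factor proximity catch digraphs, to test for segregation and association. One class is triangulated, and arcs among the points of the other class are counted in each triangle. Their calculations rest on *geometry invariance* (their Theorem 1): under complete spatial randomness (CSR), the null distribution does not depend on the shape of the triangle. CSR is a strong null hypothesis, so one would like to know which other models have this property.

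If the law of the whole pattern in a triangle is to depend only on the area, we must find the point processes that are invariant under area preserving affine maps. Frączyk and Machado (2026) attribute this problem to Marklof. Besides Poisson processes, the standard examples are random lattices (Kallenberg (1977)) and random cut-and-project sets (Marklof and Strömbergsson (2014)). The latter were classified by Rühr et al. (2024). Neither kind is ergodic under translations.

Frączyk and Machado solved the analogous problem on $\mathbb Z^d$ for $d\ge3$. For $\mathbb R^d$ they conjectured that an invariant process is either Poisson or can be coupled invariantly so as to meet a cut-and-project set (their Conjecture 1.5). They also conjectured that a weakly mixing one is Poisson (their Conjecture 1.6).

In this article we show that both conjectures miss a family of examples, and we prove an inverse theorem for that family. The counterexample in Section 3.1 is a process found by Marklof (2013) in another context. The inverse theorem is stated in Section 3.2 and proved in Sections 3.3 and 3.4. For ergodic geometry invariant patterns of finite intensity, it shows that every failure of general position comes from a lattice, although no discreteness or additive structure is assumed. Section 3.5 shows that, for such patterns, invariance for two adjacent simplices does characterize CSR. The sources of the methods, and the part of Marklof's problem that we leave open, are discussed in Section 4.

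## 2 Preliminaries

### 2.1 Geometry Invariance

Throughout, $d\ge2$ and $B_R$ is the ball of radius $R$ about the origin. Let $G=\mathrm{SL}_d(\mathbb R)\ltimes\mathbb R^d$ be the group of maps $gz=Az+b$ with $\det A=1$, and let $G_z\cong \mathrm{SL}_d(\mathbb R)$ be the stabilizer of $z$.

A *pattern* is a random locally finite set $\xi\subset\mathbb R^d$. It is *geometry invariant* if the law of $\xi\cap T$, in barycentric coordinates, depends on the simplex $T$ only through its signed volume. Taking $T$ large shows that this is the same as $G$-invariance of the law of $\xi$. For a pattern, *ergodic* and *mixing* always refer to translations.

### 2.2 Projective Model Sets

For $l\ge0$, let $G$ act linearly on $\mathbb R^d\times\mathbb R\times\mathbb R^l$ by
$$g(x,w,y)=(Ax+wb,\;w,\;y).\tag{1}$$
Let $\mathcal L$ be a random lattice of full rank in this space, with $G$-invariant law. Let $W\subset(0,\infty)\times\mathbb R^l$ be a bounded Borel set. The associated *projective model set* is
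$$\Xi(\mathcal L,W)=\{x/w:\ (x,w,y)\in\mathcal L,\ (w,y)\in W\}.$$
It is geometry invariant. Each realization has $O(R^d)$ points in $B_R$, so an ergodic projective model set has finite intensity. If $w$ takes integer values on $\mathcal L$ and $W\subset\{1\}\times\mathbb R^l$, we recover the cut-and-project sets.

### 2.3 Circuits

A *circuit* is a minimal affinely dependent set $C=\{z_0,\dots,z_k\}$ with $2\le k\le d$. In the plane it is a collinear triple. A pattern is in *general position* if it has no circuit. A circuit has nonzero coefficients $\alpha_i$, unique up to a common factor, with
$$\sum\alpha_i=0,\qquad\sum\alpha_iz_i=0 .$$
Let $D(C)$ be the span of the differences $z_i-z_j$, so that $\dim D(C)=k-1<d$. The group $G$ is transitive on the ordered circuits with given coefficients.

Let $\mathcal C$ be a family of circuits with union $Z$. A *chain* is a sequence of steps, each going from a point $z_i$ to a point $z_j$ of one circuit in $\mathcal C$. Such a step has the label $\alpha_i/\alpha_j$. The family is *connected* if any two points of $Z$ are joined by a chain. A *cycle product* is the product of the labels along a closed chain. The space of *deformations* of $\mathcal C$ is
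$$V(\mathcal C)=\Bigl\{v:Z\to\mathbb R^d:\ \sum\alpha_iv(z_i)\in D(C)\text{ for all }C\in\mathcal C\Bigr\}.$$

### 2.4 Systems and Bundles

A *system* is a standard Borel $G$-space $\Omega$ with an invariant probability $P$ for which the translations are ergodic. An *extension* of $\Omega$ is a system with an equivariant measure preserving map to $\Omega$. The law of an ergodic geometry invariant pattern is a system, and $\xi=\xi(\omega)$ is defined on all its extensions. If $\xi$ has intensity $0<\lambda<\infty$, its Palm probability $P_0$ on such an extension is $\mathrm{SL}_d(\mathbb R)$-invariant.

A *bundle* is a Borel $G$-space with an equivariant map to $\Omega$. Its fibres are either countable sets, or finite dimensional vector spaces between which $G$ acts linearly.

An object $s(\omega)$ attached measurably to the fibre, such as a point, a subspace or a norm, is *invariant* if $s(gw)=gs(\omega)$ a.s. for each $g\in G$. It is *stationary* if this holds for translations. An invariant object has a version for which the identity holds everywhere on an invariant set of probability one (Zimmer (1984), Proposition B.5), and we always use that version.

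A *module* is a continuous finite dimensional real or complex representation of $G$. Translations, and unipotent elements of $\mathrm{SL}_d(\mathbb R)$, act unipotently on every module. A vector bundle is *constant* if it is isomorphic to $\Omega\times X$ for a module $X$.

We quote four standard results.

**(Q1)** Relative property (T) (Bekka et al. (2008), Section 1.4 and Theorem C.5.6). Let $f_n$ be unit vectors in unitary representations of $G$, with $\|gf_n-f_n\|\to0$ for each $g$. Then the distance from $f_n$ to the translation invariant vectors tends to zero.

**(Q2)** The Howe–Moore theorem (Zimmer (1984), Chapter 2). In a unitary representation of $\mathrm{SL}_n(\mathbb R)$ without nonzero invariant vectors, the matrix coefficients vanish at infinity.

**(Q3)** (Moore and Schmidt (1980).) If $b(x,\omega)$ is an $\mathbb R^n$-valued additive cocycle of an ergodic probability preserving $\mathbb R^d$-action, and the laws of the $b(x,\cdot)$ are tight, then $b(x,\omega)=f(x\omega)-f(\omega)$ for some measurable $f$.

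**(Q4)** (Zimmer (1984), Sections 3.2, 4.3 and 5.2.) Over $\mathbb R$ or $\mathbb Q_p$, a linear cocycle of such an action is cohomologous to one that preserves a probability measure on projective space. A measure that vanishes on all proper subspaces has compact stabilizer in the projective linear group.

**Lemma 1:** Let $\Omega$ be a system.

(a) $\Omega^2$ and $\Omega^3$ are systems, and the translations along any line are ergodic on $\Omega$.

(b) Let $X$ be a module. An invariant section of $\Omega\times X$ is a constant fixed by $G$. If lines $\ell(\omega,z)\subset X$ are assigned invariantly to points $z$ of an equivariant pattern of finite intensity, then a.s. $G_z$ fixes every vector of $\ell(\omega,z)$.

(c) An invariant nonempty finite subset of a bundle has an invariant element on some extension. A vector bundle with an invariant inner product has an invariant orthonormal basis on some extension.

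(d) In a countable bundle, every stationary finite subset is invariant. If $s_j$ are sections of countable bundles and $P(s_j(g\omega)=gs_j(\omega))\to1$ for each $g$, then one of these bundles has an invariant nonempty finite subset.

**Proof:** (a) The maximal spectral type of the translations on mean zero functions is quasi-invariant under $\mathrm{SL}_d(\mathbb R)$ and has no atom at $0$. If it charged a proper affine subspace, the charged subspaces of least dimension would form a countable set permuted by $\mathrm{SL}_d(\mathbb R)$. This is impossible. The absence of atoms gives weak mixing, and the absence of mass on hyperplanes gives ergodicity along lines.

(b) Under a unipotent one-parameter group, every line converges to a fixed line. By Poincaré recurrence, an invariant probability on lines is therefore carried by the fixed lines. The groups $G$ and $\mathrm{SL}_d(\mathbb R)$ are perfect, and each is generated by finitely many such subgroups. So they fix these lines pointwise. Apply this under $P$ and under $P_0$.

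(c) Let $\Omega'$ be the finite subset, or the bundle of orthonormal bases, with the uniform measure on each fibre. By the Peter–Weyl theorem, $L^2(\Omega')$ is a sum of spaces of sections of finite rank unitary $G$-bundles. In each summand the stationary sections form a finite dimensional space, because their pointwise inner products are constant. The group $\mathrm{SL}_d(\mathbb R)$ acts on this space unitarily, hence trivially. So translation invariant functions on $\Omega'$ are $G$-invariant, and almost every $G$-ergodic component of $\Omega'$ is an extension.

(d) If $S$ is a stationary finite subset, the cardinality of $S\triangle gS$ is a nonrandom integer. It is continuous in $g$, hence zero. For the second claim, apply (Q1) to the indicators of the $s_j$, with counting measure on the fibres. This gives a nonzero translation invariant function $f\in L^2$. Take $S=\{|f|>\epsilon\}$ for a small $\epsilon$. $\blacksquare$

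## 3 Geometry Invariant Patterns

### 3.1 A Mixing Pattern That Is Not Poisson

Let $\mathcal L$ be a Haar distributed lattice of covolume one in $\mathbb R^{d+1}$, and put $\Xi_F=\Xi(\mathcal L,(0,1])$. Up to scale, this is the local limit of the $d$-dimensional Farey fractions (Marklof (2013)).

**Theorem 1:** The pattern $\Xi_F$ is geometry invariant and mixing. Its first two moment measures are those of a Poisson process, but it a.s. contains collinear triples. In any translation invariant coupling with a random cut-and-project set, the two sets are a.s. disjoint. Hence Conjectures 1.5 and 1.6 of Frączyk and Machado (2026) fail for every $d\ge2$.

**Proof:** The action (1) embeds $G$ as a closed subgroup of $\mathrm{SL}_{d+1}(\mathbb R)$. This gives invariance, and mixing follows from (Q2).

The points of $\Xi_F$ correspond to the primitive vectors with $0<w\le1$, and distinct points correspond to independent vectors. By Rogers (1955), primitive vectors have intensity $1/\zeta(d+1)$, and independent primitive pairs have intensity $1/\zeta(d+1)^2$. So $\Xi_F$ has intensity $\lambda=1/((d+1)\zeta(d+1))$ and pair intensity $\lambda^2$.

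With positive probability, $\mathcal L$ has independent vectors $u,u'$ with $0<w<1/2$. Then $u,u',u+u'$ give three collinear points. By ergodicity, such triples exist a.s.

Write $\mathcal L=h\mathbb Z^{d+1}$, and let $a,c$ be the first and last rows of $h$. A rational linear relation among distinct points of $\Xi_F$ gives
$$\sum_i r_i\,\frac{a\cdot n_i}{c\cdot n_i}=0,$$
where the $r_i$ are nonzero rationals and no two of the integer vectors $n_i$ are proportional. The left side has a pole along $c\cdot n_1=0$, so it vanishes only for a null set of $h$. Thus the points of $\Xi_F$ are a.s. linearly independent over $\mathbb Q$.

A cut-and-project set lies in a finitely generated group, so it meets $\Xi_F$ in a finite set. A stationary finite set is empty. $\blacksquare$

### 3.2 The Inverse Theorem

**Theorem 2:** Let $\xi$ be an ergodic geometry invariant pattern of finite intensity in $\mathbb R^d$, $d\ge2$. There is a $G$-invariant coupling of $\xi$ with at most countably many ergodic projective model sets $\Xi_j$ such that a.s. every circuit of $\xi$ is contained in some $\Xi_j$.

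In particular, $\xi\setminus\bigcup_j\Xi_j$ is in general position. If $\xi$ is not a.s. in general position, then some $\xi\cap\Xi_j$ has positive intensity.

The proof uses the following two results.

**Theorem 3:** Every real vector bundle over a system becomes constant on some extension. Every $\mathbb Q_p$-vector bundle over a system has an invariant $\mathbb Z_p$-lattice on some extension.

See Appendix 1 for the proof.

**Lemma 2:** Let $\xi$ be as in Theorem 2. Every nonempty invariant family of circuits of $\xi$ contains, on some extension, a nonempty invariant connected family $\mathcal C$ with $\dim V(\mathcal C)<\infty$.

See Appendix 2 for the proof.

### 3.3 Cycle Products Are Algebraic

**Lemma 3:** Let $\alpha_0,\dots,\alpha_k$ be the coefficients of a circuit. Let $p_i:\mathbb R^d\to\mathbb R^d$ be polynomial maps such that $\sum\alpha_ip_i(x_i)\in D(C)$ for every circuit $C=(x_i)$ with these coefficients. Then $\sum\alpha_ip_i=0$ and
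$$p_i(x)=b_i+Ax-(\ell(x)+e_i)\,x,\tag{2}$$
where $b_i\in\mathbb R^d$, $e_i\in\mathbb R$, and the traceless matrix $A$ and the linear form $\ell$ do not depend on $i$.

**Proof: ** Let $h\neq0$ and $\sum\alpha_it_i=0$. For every $(k-1)$-dimensional subspace $H\ni h$, the tuple $(u+t_ih)$ is a limit of circuits in $u+H$ with the given coefficients. These subspaces intersect in $\mathbb Rh$, so
$$\sum\alpha_ip_i(u+t_ih)\in\mathbb Rh.$$
Expand in powers of $h$. Order zero gives $\sum\alpha_ip_i=0$.

At order one, take $t_i=1/\alpha_i$, $t_j=-1/\alpha_j$ and the other entries zero. Then every vector is an eigenvector of the derivative of $p_i-p_j$, so this derivative is $\varphi(u)I$. Symmetry of second derivatives and $d\ge2$ force $\varphi$ to be constant. In particular, all the $p_i$ have the same second derivative.

The nondegenerate form $\sum\alpha_it_i^2$ has at least three variables, so it does not vanish on a hyperplane. Order two therefore gives $D^2p_i(u)(h,h)=-2\ell_u(h)h$ for a linear form $\ell_u$. Symmetry of third derivatives gives $\partial_m\ell_m=0$, and $2\partial_m\ell_n=\partial_n\ell_m$ for $m\ne n$. Hence $\ell_u$ is constant, and (2) follows. $\blacksquare$

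**Lemma 4:** If $\mathcal C$ is as in Lemma 2, then a.s. all its cycle products are algebraic numbers.

**Proof:** The spaces $V(\mathcal C(\omega))$ form a vector bundle, with $(gv)(gz)=Av(z)$. By Theorem 3 we may assume that it is $\Omega\times V_0$.

Evaluation at $z\in Z$ is an element $\mathrm{ev}_z$ of the module $\mathrm{Hom}(V_0,\mathbb R^d)$, and $G_z$ fixes it by Lemma 1(b). So the rule $gz\mapsto g\,\mathrm{ev}_z$ defines a map on $\mathbb R^d$. This map is polynomial, because translations act unipotently.

For $v\in V_0$, put $p_z(gz)=(g\,\mathrm{ev}_z)(v)$, so that $p_z(z)=v(z)$. For $C\in\mathcal C$, the range of $\sum\alpha_i\mathrm{ev}_{z_i}$ lies in $D(C)$. Applying every $g\in G$ shows that the polynomials $p_{z_i}$ satisfy the hypothesis of Lemma 3.

The representation (2) of $p_z$ is unique. Let $\gamma(z)$ be the value at $z$ of its factor $\ell+e$. Since $\sum\alpha_ip_{z_i}=0$, we obtain
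$$\sum\alpha_i\gamma(z_i)=0,\qquad \sum\alpha_iv(z_i)=-\sum\alpha_i\gamma(z_i)z_i.\tag{3}$$

Now fix a typical $\omega$ and any derivation $\partial$ of the field $\mathbb R$. Put $v(z)=\partial z$, coordinate by coordinate. Differentiating the relations of $C$ gives
$$\sum\partial\alpha_i=0,\qquad\sum\alpha_iv(z_i)=-\sum(\partial\alpha_i)z_i\in D(C).$$
Thus $v\in V(\mathcal C)$. By (3), the numbers $\partial\alpha_i-\alpha_i\gamma(z_i)$ form an affine dependence of $C$, so they are proportional to the $\alpha_i$. Hence
$$\frac{\partial(\alpha_i/\alpha_j)}{\alpha_i/\alpha_j}=\gamma(z_i)-\gamma(z_j).$$
Summing along a closed chain gives $\partial h=0$ for each cycle product $h$. A real number annihilated by every derivation is algebraic. $\blacksquare$

### 3.4 Construction of the Lattice

**Proof of Theorem 2:** Start with any nonempty invariant family of circuits. We show that, on some extension, a nonempty invariant subfamily lies in a projective model set. We pass to extensions without comment.

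Let $\mathcal C$ be given by Lemma 2. Let $M$ be the real vector space with generators $e_z$, $z\in Z$, and one relation $\sum\alpha_ie_{z_i}=0$ for each $C\in\mathcal C$. Since $\mathrm{Hom}(M,\mathbb R^d)\subset V(\mathcal C)$, it is finite dimensional. The rule $\pi(e_z)=(z,1)$ defines an invariant surjection $\pi:M\to\mathbb R^{d+1}$.

Suppose that a field $K\subset\mathbb R$ contains all the cycle products. Let $q(z)$ be the absolute value of the product of the labels along some chain from $z$ to a base point. Put $m_z=q(z)e_z$. The relation of each circuit can then be written as
$$\sum a_im_{z_i}=0,\qquad a_i\in K,\qquad (a_i)\text{ proportional to }(\alpha_i/q(z_i)).\tag{4}$$
So the $K$-span $M_K$ of the $m_z$ is a *$K$-form* of $M$, that is, the $K$-span of a real basis. Other choices of chains and base point only multiply $M_K$ by a real scalar.

*Step 1: a number field.* By Lemma 4 we can first use the field $F$ of real algebraic numbers. Let $K_j$ be number fields increasing to $F$. The $K_j$-forms contained in $M_F$, taken up to real scalars, form a countable bundle.

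Choose an $F$-basis of $M_F$ measurably. For fixed $g$, its transition matrix is a real multiple of a matrix over $F$. So the $K_j$-spans of this basis satisfy the hypothesis of Lemma 1(d). By Lemma 1(c), for some $j$ there is a $K_j$-form $M'$ that is invariant up to scalars.

Every $e_z$ is proportional to a vector of $K_iM'$ once $i$ is large. Fix $i$ so large that this holds at all the points of some circuits. These circuits form an invariant subfamily, and its cycle products lie in $K_i$.

Apply Lemma 2 to this subfamily, and redefine $\mathcal C$ and $M$ accordingly. Let $K$ be the field generated by the new cycle products. It is a number field, and it is nonrandom by ergodicity.

*Step 2: an invariant $K$-form.* By Theorem 3 and the perfectness of $G$, the bundle $M$ has an invariant volume form. Consider the forms $sM_K$, $s\in\mathbb R^\times$, whose bases have volume in $K$. They are permuted simply transitively by the countable abelian torsion group
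$$\{s\in\mathbb R^\times:s^{\dim M}\in K\}/K^\times .$$
Write this group as an increasing union of finite groups $\Delta_j$. The $\Delta_j$-orbits of a measurably chosen form satisfy the hypothesis of Lemma 1(d). By Lemma 1(c), after rescaling $q$ we may assume that $M_K$ itself is invariant.

*Step 3: an invariant lattice.* Regard $M_K$ as a vector space over $\mathbb Q$. Apply Lemma 1(d) and (c) to the $\mathbb Z[1/j!]$-spans of a measurable basis. This gives an invariant $\mathbb Z[1/j!]$-lattice for some $j$.

For each prime $p\le j$, Theorem 3 gives an invariant $\mathbb Z_p$-lattice in $M_K\otimes\mathbb Q_p$. The intersection of all these lattices is an invariant $\mathbb Z$-lattice $\mathcal L\subset M_K$. It has full rank in $M_K\otimes_{\mathbb Q}\mathbb R$.

*Step 4: the action is (1).* By Theorem 3, the bundle $M_K\otimes_{\mathbb Q}\mathbb R$ is $\Omega\times X$ for a module $X$. By Lemma 1(b), the action of $K$ on $X$ is nonrandom and commutes with $G$. Thus $X=\bigoplus_\sigma X_\sigma$, where $\sigma$ runs over the real embeddings of $K$ and one from each conjugate pair of complex embeddings. Here $X_{\mathrm{id}}=M$. Extend $\pi$ by zero on the other summands. It too is nonrandom, by Lemma 1(b).

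The real or complex line spanned by the $\sigma$-component of $m_z$ is assigned invariantly to $z$. So $G_z$ fixes $m_z$, and $P_z(gz)=gm_z$ defines a polynomial map $P_z:\mathbb R^d\to X$. Applying $G$ to (4) and taking limits gives
$$\sum a_iP_{z_i}(x_i)=0\quad\text{whenever}\quad\sum\alpha_ix_i=0 .$$
Solve for one of the $x_i$, and take a mixed derivative in two of the others. This shows that every $P_z$ is affine. Let $L_z$ be its linear part. Taking first derivatives shows that, for each $\sigma$,
$$\sigma(a_i)\,\alpha_i^{-1}L^\sigma_{z_i}\ \text{ does not depend on }i.\tag{5}$$

Following (5) around a closed chain based at $z$, with cycle product $h$, gives $\sigma(h)h^{-1}L_z^\sigma=L_z^\sigma$. The cycle products generate $K$. So for $\sigma\ne\mathrm{id}$ we have $L^\sigma_z=0$ at some point, and then everywhere by connectedness. For $\sigma=\mathrm{id}$, (5) says that $L=L_z/q(z)$ does not depend on $z$. Hence
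$$gm_z-m_z=q(z)L(gz-z).$$
The $m_z$ span $X$ over $K\otimes\mathbb R$. So for every $m\in X$, with $\pi(m)=(x,w)$,
$$gm-m=L(Ax+wb-x).$$
Equivariance of $\pi$ gives $\pi Lx=(x,0)$. Choose $m_*$ with $\pi(m_*)=(0,1)$, and put $y=m-Lx-wm_*\in\ker\pi$. In the coordinates $(x,w,y)$, the action on $X$ is exactly (1).

For each $z\in Z$, a positive integer multiple of $m_z$ lies in $\mathcal L$. This vector has $w>0$ and $x/w=z$. Take $W=\{0<w\le\rho,\ |y|\le\rho\}$ with $\rho$ large. Then $\Xi(\mathcal L,W)$ contains a nonempty invariant subfamily of $\mathcal C$. It is ergodic because it is defined on a system.

*Step 5: exhaustion.* Given an invariant coupling of $\xi$ with an ergodic projective model set $\Xi$, call a circuit *reached* if, conditionally on $\xi$, it lies in $\Xi$ with positive probability. The reached circuits form an invariant family determined by $\xi$.

On pairs $(\xi,C)$, fix a finite measure equivalent to $P$ times counting measure. Choose countably many couplings for which the union of the reached families has maximal measure. The remaining circuits form an invariant family. By Steps 1 to 4 and maximality, it is empty.

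Finally, take infinitely many copies of each chosen coupling, all conditionally independent given $\xi$. This joint coupling is invariant, and a.s. every circuit lies in one of its model sets. $\blacksquare$

### 3.5 Multiple Simplex Case

The test of Ceyhan et al. (2004) combines several Delaunay triangles. The corresponding form of invariance is much more restrictive.

**Proposition 1:** Let $\xi$ be as in Theorem 2. Suppose that, for two simplices on opposite sides of a common facet, the joint law of the two barycentric patterns depends only on the two signed volumes. Then $\xi$ is a Poisson process.

**Proof:** Take large pairs with their common facet in $\{x_d=c\}$. The hypothesis shows that the law of $\xi$ is preserved by $x\mapsto x+s(x_d-c)^+e_1$, for all $s$ and $c$.

A composition of two such maps fixes $\{x_d\le0\}$ and translates $\{x_d\ge\epsilon\}$ by any prescribed multiple of $e_1$. Averaging over this multiple and using Lemma 1(a), we see that the patterns in these two half-spaces are independent.

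Let $\epsilon\to0$ and apply $G$. The two sides of every hyperplane are then independent, and hence so are the cells of every rectangular grid. A simple stationary point process with this property is Poisson. $\blacksquare$

## 4 Discussion

For testing, Theorem 1 shows that geometry invariance in one simplex does not certify CSR, even with mixing and the Poisson value of Ripley's $K$-function. In any simplex and for any $r$, the $r$-factor digraph of $\Xi_F$ has the same expected number of arcs as under CSR. Its third moment measure is different, so the null variance computed under CSR cannot be assumed to apply.

The lattices in the proof of Theorem 2 have $G$-ergodic laws, and $G$ is generated by unipotent subgroups. By Ratner (1991), these laws are therefore Haar measures on closed orbits.

The methods have the following sources.

- The passage from rigidity to a lattice follows Margulis's proof of arithmeticity (see Zimmer (1984)). Frączyk and Machado (2026) use property (T) and $p$-adic rigidity in a similar way on $\mathbb Z^d$.
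- Theorem 3 is of the same type as the cocycle superrigidity theorems of Zimmer (1984) and Fisher and Margulis (2003), which concern groups of higher rank. Its comparison of two independent copies is in the spirit of Popa (2007).
- Lemma 2 adapts the design matrix bounds of Barak et al. (2013) and Dvir et al. (2018), and the law of large numbers of Veech (1998).

We have not solved all of Marklof's problem. Theorem 2 assumes ergodicity and finite intensity, and it does not describe which points of each $\Xi_j$ belong to $\xi$. It also says nothing about patterns in general position. In place of the disproved conjectures, we ask whether every ergodic geometry invariant pattern in general position is Poisson. By Theorem 2, a positive answer would imply that an ergodic geometry invariant pattern of finite intensity is either Poisson or shares a positive fraction of its points with a projective model set.

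## Appendix 1: Proof of Theorem 3

We write $x\in\mathbb R^d$ also for the translation by $x$.

**Lemma 5:** Let $\Omega$ be a system and $X$ a real module. Let $b:G\times\Omega\to X$ be a cocycle, that is, $b(gh,\omega)=b(g,h\omega)+g\,b(h,\omega)$.

(i) If $X=\mathbb R$ is the trivial module, the restriction of $b$ to the translations is a coboundary.

(ii) In general, there is $f:\Omega\to X$ such that $b(g,\omega)-f(g\omega)+gf(\omega)$ does not depend on $\omega$.

**Proof:** (i) Twist the representation on $L^2(\Omega)$ by $e^{isb}$, and apply (Q1) to the function $1$. This gives $\sup_x\|e^{isb(x,\cdot)}-1\|_2\to0$ as $s\to0$. So the $b(x,\cdot)$ are tight, and (Q3) applies.

(ii) We use induction on $\dim X$. Let $X_1$ be an irreducible submodule. Translations act trivially on it, because they form a normal subgroup acting unipotently. By induction we may assume that $b$ modulo $X_1$ does not depend on $\omega$. Then
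$$\beta(g,\omega,\omega')=b(g,\omega)-b(g,\omega')$$
is an $X_1$-valued cocycle over the system $\Omega^2$. It is *odd*, meaning that it changes sign when $\omega$ and $\omega'$ are exchanged.

We claim that the $\beta(x,\cdot)$ are tight. If $X_1$ is trivial, this follows from (i). Otherwise, suppose that the claim fails. By additivity it fails along some coordinate axis. So there are a unit vector $e$, numbers $t_n$ and $\eta>0$ such that the variables $Y_n(x)=\beta(t_nx,\cdot)$ satisfy $P(|Y_n(e)|>n)\ge\eta$.

For fixed $x,y$ and $g=(A,b_0)\in G$, the cocycle identity gives
$$Y_n(Ax)\circ g=gY_n(x)+O_P(1),\qquad Y_n(x+y)=Y_n(x)\circ(t_ny)+Y_n(y).\tag{6}$$
Write $U_n\approx U_n'$ if $(|U_n-U_n'|-\epsilon|U_n|)^+$ is tight for every $\epsilon>0$.

Compactify $X_1$ by a sphere at infinity, and take any limit law of $Y_n(x)$, $x\ne0$. By (6), its part on the sphere is invariant under the stabilizer of $x$ in $\mathrm{SL}_d(\mathbb R)$. That stabilizer is generated by unipotent subgroups. By recurrence, as in Lemma 1(b), this part is carried by the directions of its fixed vectors.

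If there are no nonzero fixed vectors, $Y_n(e)$ is tight, a contradiction. Otherwise, highest weight theory shows that $X_1=\mathrm{Sym}^j(\mathbb R^d)$ for some $j\ge1$, and that the fixed vectors are the multiples of $x^j$. Thus
$$Y_n(x)\approx c_n(x)\,x^j,$$
where the coefficient $c_n(x)$ is defined by orthogonal projection and is odd.

Let $x,y$ be linearly independent. If $j\ge2$, then $x^j$, $y^j$ and $(x+y)^j$ are linearly independent. The second identity in (6) then makes all three coefficients tight, again a contradiction.

If $j=1$, the same identity gives $c_n(y)\approx c_n(x+y)$. Hence $c_n(x)\approx c_n(e)$ for all $x\neq0$. The first identity in (6) now gives $c_n(e)\circ g\approx c_n(e)$ for every $g\in G$. So the functions $f_n=\tanh(c_n(e)/\sqrt n)$ satisfy
$$\|f_n\circ g-f_n\|_2\to0,\qquad \mathbf E f_n=0,\qquad\liminf\|f_n\|_2^2\ge\eta .$$
This contradicts (Q1) and the ergodicity of $\Omega^2$. The claim is proved.

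By (Q3), $\beta(x,\cdot)=\phi\circ x-\phi$ for an $X_1$-valued $\phi$, which we may take to be odd. The cocycle $\beta(g,\cdot)-\phi\circ g+g\phi$ vanishes on the normal subgroup of translations. Each of its values is therefore a translation invariant function. Being constant and odd, it is zero.

In the same way, $\phi(\omega,\omega')+\phi(\omega',\omega'')+\phi(\omega'',\omega)$ is translation invariant on $\Omega^3$ and odd, hence zero. So $\phi(\omega,\omega')=f(\omega)-f(\omega')$ for some $f$, and this $f$ proves (ii). $\blacksquare$

Now let $E\ne0$ be a vector bundle over $\mathbb R$ or $\mathbb Q_p$. We pass to extensions without comment.

### A Subbundle with a Stationary Norm

A *conformal family of dimension $r$* is a stationary nonempty finite set of pairs $(U,[\,\|\cdot\|\,])$. Here $U\subset E_\omega$ has dimension $r\ge1$, and $[\,\|\cdot\|\,]$ is a norm on $U$ up to a positive factor.

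Such a family exists. Take the measure given by (Q4). Among the subspaces of least dimension that have positive mass, only finitely many have the largest mass. On each of these, the restricted measure has compact projective stabilizer, and this stabilizer preserves a norm up to factors. The stabilizer of the whole measure moves such a pair through a finite orbit, which is a conformal family.

Let $r$ be the largest dimension of a conformal family. We claim that the distinct subspaces in any family of dimension $r$ are linearly independent.

If not, there are distinct members such that $U_0\cap(U_1\oplus\dots\oplus U_j)$ has a nonzero projection to some $U_i$, $i\ge1$. Requiring this projection to have operator norm one fixes the ratio of the norms on $U_0$ and $U_i$. It therefore determines, up to a factor, a quotient norm on $U_0+U_i$. The pairs of largest dimension obtained in this way form a conformal family of dimension greater than $r$. This proves the claim.

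A union of two families of dimension $r$ is again such a family. By the claim, there is thus a largest set of subspaces that occurs. The group $G$ permutes conformal families, so this set is invariant. By Lemma 1(c), we obtain an invariant subbundle $U$ with a stationary finite set of norm classes.

Choose a measurable norm on the line bundle $\Lambda^rU$, and apply Lemma 5(i) to the logarithm of its expansion factor. This gives a stationary norm on $\Lambda^rU$. Scale each norm on $U$ so that it induces this one, and take the maximum of the resulting norms. Then $U$ has a stationary norm.

### The Real Case

Using John's ellipsoid, we may assume that the norm comes from an inner product. The stationary endomorphisms of $U$ form a finite dimensional algebra $\mathcal A$. It is closed under adjoints, hence semisimple.

The group $G$ acts on $\mathcal A$ by automorphisms, through $\mathrm{SL}_d(\mathbb R)$. Derivations of $\mathcal A$ are inner, and finite dimensional representations of $\mathfrak{sl}_d(\mathbb R)$ integrate to $\mathrm{SL}_d(\mathbb R)$. So this action is conjugation by a homomorphism $\rho:G\to\mathcal A^\times$ that is trivial on translations.

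It follows that $g*u=\rho(g)^{-1}gu$ is a second action on $U$. It has the same translations, and it commutes with $\mathcal A$.

Write $U$ as an orthogonal sum of minimal stationary subbundles. Their projections lie in $\mathcal A$, so the second action preserves each summand. On a summand, the stationary inner product is unique up to a constant factor. Since $G$ is perfect, the second action preserves it.

By Lemma 1(c), $U$ therefore has a basis of stationary sections. By ergodicity, their span is the space of all stationary sections, which is stable under the original action. Hence $U$ is constant, say $\Omega\times X'$.

By induction on the rank, $E/U$ is constant, say $\Omega\times X''$. In a measurable splitting of $E$, the action is block triangular. Its off-diagonal block, composed with $g^{-1}$ on $X''$, is a cocycle with values in $\mathrm{Hom}(X'',X')$. By Lemma 5(ii), a change of splitting makes this block independent of $\omega$. The action is then a measurable, hence continuous, representation. So $E$ is constant.

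### The $p$-adic Case

The unit ball of $U$ generates a stationary lattice $\Lambda$. Lattices form a countable bundle, so $\Lambda$ is invariant by Lemma 1(d). By induction, $E/U$ has an invariant lattice $\Lambda'$.

Let $s$ be a measurable splitting, and put $\Lambda_j=p^{-j}\Lambda+s(\Lambda')$. For fixed $g$ and almost every $\omega$, we have $g\Lambda_j(\omega)=\Lambda_j(g\omega)$ once $j$ is large. Lemma 1(d) gives an invariant finite set of lattices in $E$, and their sum is an invariant lattice. $\blacksquare$

## Appendix 2: Proof of Lemma 2

Fix $k$ such that the family contains circuits of $k+1$ points. Keep those for which all ratios $|\alpha_i/\alpha_j|$ are at most $c_1$. Any $k$ points lie in only finitely many of these circuits, since the remaining point is confined to a bounded set. Keep those circuits in which every set of $k$ points lies in at most $c_2$ of them. Both conditions are affine invariant. The family stays nonempty if $c_1$, and then $c_2$, is large.

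List each circuit in all possible orders $(z_0,\dots,z_k)$, and call $z_1,\dots,z_k$ its *principal* points. We consider invariant subfamilies of these ordered circuits that are symmetric in the principal points. Put $j=k-1<d$ and $N=R^d$. We use throughout that $\xi$ has $(\lambda+o(1))|B_R|$ points in $B_R$, a.s. under both $P$ and $P_0$.

### A Law of Large Numbers

Under $P_0$, let $\eta$ count the tuples $(z_2,\dots,z_k)$ over the circuits with $z_1=0$. It is a measure on the $d\times j$ matrices of rank $j$, on which $\mathrm{SL}_d(\mathbb R)$ acts transitively. Let $\mathcal I$ be the $\mathrm{SL}_d(\mathbb R)$-invariant $\sigma$-field.

We claim that $\mathbf E_0[\eta\mid\mathcal I]$ is $\delta$ times Lebesgue measure, for an integrable variable $\delta$, and that
$$N^{-j}\int\psi(y/R)\,\eta(dy)\longrightarrow\delta\int\psi\quad\text{in }L^1(P_0),\text{ for every integrable }\psi.\tag{7}$$

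First let $\psi$ be continuous with compact support. Split a matrix $y$ into its top $j\times j$ block $y'$ and its bottom block $y''$. For $\kappa\in\mathrm{SO}(d)$, put
$$f(\kappa,y)=\psi\bigl(\kappa^{-1}(y',0)\bigr)\,\mathbf I\bigl(\|y''y'^{-1}\|\le1\bigr),\qquad a_R=\mathrm{diag}\bigl(R^{-1}I_j,\;R^{j/(d-j)}I_{d-j}\bigr).$$
The indicator in $f(\kappa,a_R\kappa y)$ requires the span of $\kappa y$ to have slope at most $R^{-d/(d-j)}$ over $\mathbb R^j$. The Haar probability $p_R$ of this event does not depend on $y$. The Grassmannian has dimension $j(d-j)$, so $p_R\sim c_3N^{-j}$ with $c_3>0$. Hence
$$\int f(\kappa,a_R\kappa y)\,d\kappa=p_R\bigl(\psi(y/R)+o(1)\bigr),\tag{8}$$
where the error is uniform and is supported on $|y|=O(R)$.

For $F\in L^1(\mathrm{SO}(d)\times P_0)$, we have
$$\int F(\kappa,a_R\kappa\omega)\,d\kappa\longrightarrow\int\mathbf E_0[F(\kappa,\cdot)\mid\mathcal I]\,d\kappa\quad\text{in }L^1.\tag{9}$$
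For bounded product functions, this follows by expanding the squared $L^2$ norm and using (Q2), since $a_R\kappa a_R^{-1}\to\infty$ for almost every $\kappa$. Sums of such functions are dense.

Take $F(\kappa,\omega)=\int f(\kappa,y)\,\eta(dy)$. The set $|y|=O(R)$ has $\eta$-measure $O(N^j)$, with a nonrandom constant for large $R$. So, for $\psi\ge0$, applying (8) and (9) to the truncations of $F$ shows that $F$ is integrable.

Consequently $\mathbf E_0\eta$ is a locally finite invariant measure. By transitivity, $\mathbf E_0[\eta\mid\mathcal I]$ is then a multiple $\delta$ of Lebesgue measure. Now (8) and (9) show that the left side of (7) converges in $L^1$ to an $\mathcal I$-measurable limit. Conditioning on $\mathcal I$ identifies the limit as $\delta\int\psi$. Approximation in $L^1$ extends (7) to all integrable $\psi$.

### A Subfamily with Large Degrees

Call $\delta$, evaluated with $z$ as origin, the *degree* of $z$. It is an invariant function of $(\omega,z)$. The intensity of the principal $k$-tuples is $\lambda\mathbf E_0\delta$ times Lebesgue measure. For any invariant subfamily, this intensity is unchanged when the principal points are permuted.

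Choose $0<\delta_0<\mathbf E_0\delta/k$. Delete every circuit that has a principal point of degree less than $\delta_0$, and repeat this countably many times.

One round lowers $\mathbf E_0\delta$ by at most $k\,\mathbf E_0[\delta;\,0<\delta<\delta_0]$. A point has degree in $(0,\delta_0)$ in at most one round. So the total loss is at most $k\delta_0$, and the limiting family $\mathcal C$ is nonempty. By monotone convergence, all its principal points have degree at least $\delta_0$.

Let $Q_C$ be the orthogonal projection onto $D(C)^\perp$. Call a principal point $z\in B_R$ *good* if
$$\sum Q_C\ge2cN^jI,$$
where the sum is over the circuits of $\mathcal C$ with $z_1=z$ and $z_2,\dots,z_k\in B_R$. Call the other principal points in $B_R$ *bad*.

Apply (7) to the entries of $Q_C$ on $(B_1-x)^j$, for $|x|\le1$. The integral of $Q_C$ over this set is positive definite, uniformly in $x$. For small $c$, Campbell's formula then shows that the expected number of bad points is $o(N)$.

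Applying (7) on $(B_{1/2})^j$ shows that each fixed principal point is good with probability tending to one. So there is a sequence $R\to\infty$ along which, a.s., there are $o(N)$ bad points and each principal point is eventually good.

The connected component of a good point has at least $(c/c_2)^{1/j}N$ points in $B_R$. Hence $\mathcal C$ has finitely many components. By Lemma 1(c), on some extension one of them is invariant. It remains to bound $\dim V(\mathcal C)$.

### The Rank Bound

Let $\mathcal C_R$ consist of the circuits whose principal points are all good. Their points $z_0$ lie in a ball of radius $O(R)$, so $O(N)$ points are involved. Two given points lie in $O(N^{j-1})$ circuits within this ball. Discarding the bad points therefore costs each good point only $o(N^j)$ circuits. So, for large $R$, each good $z$ satisfies
$$\sum_{C\in\mathcal C_R:\ z_1=z}Q_C\ge cN^jI.$$

Normalize $\alpha_0=1$, and let $\mathcal H=\bigoplus_{C\in\mathcal C_R}D(C)^\perp$. For good $z$, define $S_z:\mathbb R^d\to\mathcal H$ as follows. Its $C$-component is $\alpha_iQ_C$ if $z=z_i$ for some $i\ge1$, and is zero otherwise. Then $S_z^*S_z\ge c\,c_1^{-2}N^jI$.

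Let $S$ be the block row with blocks $S_z(S_z^*S_z)^{-1/2}$. The diagonal blocks of $S^*S$ are identities. Its $O(N^2)$ other blocks have norm $O(1/N)$. So, in the Hilbert–Schmidt norm,
$$\|I-S^*S\|_{HS}=O(1).$$

For a point $t$, let $\Pi_t$ be the orthogonal projection of $\mathcal H$ onto the subspace $\{(\mathbf I(z_0=t)\,Q_Cx)_C:\ x\in\mathbb R^d\}$. These subspaces are mutually orthogonal and have dimension at most $d$. Put $\Pi=\sum_t\Pi_t$.

Each block row of $S$ has $k$ nonzero blocks, of norm $O(N^{-j/2})$. Each $z$ occurs in $O(N^{j-1})$ of the rows with $z_0=t$. Hence $\|\Pi_tS\|^2=O(1/N)$, and
$$\|S^*\Pi S\|_{HS}\le\operatorname{tr}S^*\Pi S\le d\sum_t\|\Pi_tS\|^2=O(1).$$

Let $v\in V(\mathcal C)$, and put $u=\bigl((S_z^*S_z)^{1/2}v(z)\bigr)_{z\text{ good}}$. The equations defining $V(\mathcal C)$ give $Su=\Pi Su$. So $u$ is fixed by the symmetric matrix
$$J=I-S^*S+S^*\Pi S .$$
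The fixed space of $J$ has dimension at most $\|J\|_{HS}^2$, which is bounded independently of $R$. Every finite set of principal points is eventually good. Hence the restriction of $V(\mathcal C)$ to all the principal points has finite dimension.

Finally, this restriction is injective. Suppose $v$ vanishes at all the principal points, and let $t$ be any other point of $Z$. Then $v(t)$ lies in the intersection of the spaces $D(C)$ over the circuits with $z_0=t$. This intersection is a proper subspace of $\mathbb R^d$, assigned invariantly to $t$. By Lemma 1(b), applied to its top exterior power, it is stable under $\mathrm{SL}_d(\mathbb R)$, so it is zero. $\blacksquare$
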